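# Beyond the Geometrically Decaying Step Size: Optimal Linear Rates under a Positive Inverse Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a locally Lipschitz function on $\mathbb R^n$ has inverse condition number at least $r$, the geometrically decaying step size converges at the rate $\sqrt{1-r^2}$, provided that $r\le 1/\sqrt2$. We obtain faster rates from the same assumption and the same information, without moving farther from the minimizer than the initial point. For small $r$, we achieve the rate $e^{-1/(14n)}$, which does not depend on $r$. For every $r>1/\sqrt2$, we improve on the rate $1/(2r)$ of Goffin and Shor. For $r\ge 0.974$, we achieve the rate $\sin2\theta/(1+\sin2\theta)$, where $\theta=\arccos r$, and show that it is exactly optimal among deterministic methods that observe only subgradients. Matching lower bounds determine the deterministic first-order complexity up to absolute constants for every dimension $n\ge2$, condition number, and accuracy.

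## 1 Introduction

A subgradient method can locate a minimizer $x^*$ at a linear rate when each negative subgradient points roughly toward $x^*$. Let $r$ be a lower bound on the cosine of the angle between these two directions, and let $R=\|x_0-x^*\|$. Goffin [5] and Shor [12] showed that geometrically decaying steps give the rate $\sqrt{1-r^2}$ for $r\le1/\sqrt2$, and the rate $1/(2r)$ for larger $r$. Related step sizes have been analyzed for sharp weakly convex functions [4] and, recently, on the sphere [14]. Kim [8] treated arbitrary locally Lipschitz functions, imposing the angle condition only within distance $R$ of the minimizers. Given $R$ and a bound $r\le1/\sqrt2$, the main theorem of [8] guarantees
$$\|x_t-x^*\|\le(1-r^2)^{t/2}R .$$
Guille-Escuret et al. [7] proved, on a subclass of these functions, that no first-order method improves this bound while $t<n$. They conjectured that a rate of the form $2^{-t/n}$ is possible over longer horizons.

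In this work, we improve the theorem of [8] at both ends of the range of $r$, and we show that only a constant factor in the number of queries can be gained in between. Put
$$\theta=\arccos r,\qquad \rho_*=\frac{\sin2\theta}{1+\sin2\theta},\qquad r_0=\Big(\frac12+\frac1{\sqrt5}\Big)^{1/2}\approx0.973 .$$
The bounds on $\|x_t-x^*\|/R$ compare as follows.

| Range | Earlier bound | This work |
|---|---|---|
| $r\le1/\sqrt n$ | $(1-r^2)^{t/2}$ | $\frac{e}{r\sqrt n}e^{-t/(14n)}$, with optimal query order |
| $1/\sqrt n\le r\le1/\sqrt2$ | $(1-r^2)^{t/2}$ | the earlier bound has optimal query order at every accuracy |
| $1/\sqrt2<r<r_0$ | $2^{-t/2}$ [8], $(2r)^{-t}$ [5, 12] | $C(r)\rho^t$ with $\rho<1/(2r)$ |
| $r_0\le r<1$ | $2^{-t/2}$ [8], $(2r)^{-t}$ [5, 12] | $\frac32\rho_*^t$, and $\rho_*$ is optimal for subgradient-only methods |

The saving in queries is unbounded both as $r\sqrt n\to0$ and as $r\to1$. For example, at $r=0.99$ the rates $0.707$ and $0.505$ become $0.218$.

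For small $r$, our starting point is the center of gravity method of Levin [9] and Newman [11], whose $n\log(1/\varepsilon)$ complexity for convex problems is classical [10]. That method does not apply directly here, since it may query points farther from $x^*$ than $x_0$ is, where nothing is assumed. We show that a heavy-tailed weight on the localization set prevents such queries. For large $r$, we use triangulation: we deliberately query away from the current estimate so that the next subgradient crosses the set of candidates. To our knowledge, the confinement property, the rates for $r>1/\sqrt2$, and the complete complexity formula are new.

*Notation:* $B(x,D)$ is the closed Euclidean ball, $\angle(u,u')\in[0,\pi]$ is the angle between two vectors, and $\partial^\circ f$ is the Clarke differential. The relations $\gtrsim$ and $\asymp$ hide absolute constants. Throughout, $n\ge2$.

## 2 Assumption for Faster Linear Convergence

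Let $x^*$ be a minimizer of $f$ closest to $x_0$, and set $R=\|x_0-x^*\|$ and $S=B(x^*,R)$.

**Assumption 1 (Positive Inverse Condition Number).** The function $f$ is locally Lipschitz around $S$, and there is $\bar\mu>0$ such that
$$\langle u,x-x^*\rangle\ge\bar\mu\|u\|\|x-x^*\|\tag{1}$$
for every $x\in S$ that is not a minimizer and every $u\in\partial^\circ f(x)$.

**Remark 1.** This is implied by Assumption 1 of [8]. As there, every algorithm stops once $0\in\partial^\circ f(x_t)$, and the bounds concern the iterates generated up to that time.

Fix $r\in(0,1)$ with $r\le\bar\mu$. A *query* at $x$ returns an arbitrary $g\in\partial^\circ f(x)$, and we call $v=-g/\|g\|$ its *direction*. We write $x_0,x_1,\dots$ for the query points. If $x\in S$, then (1) gives
$$x^*\in C(x,v):=\{z:\langle v,z-x\rangle\ge r\|z-x\|\},$$
a closed convex cone with apex $x$ and half-angle $\theta$. We first recall the classical step [5, 8, 12].

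**Lemma 1.** *If $r\le1/\sqrt2$, $x^*\in C(x,v)$ and $\|x-x^*\|\le D$, then $\|x+rDv-x^*\|\le\sqrt{1-r^2}\,D$.*

*Proof.* With $d=\|x-x^*\|$, the squared distance is at most $d^2-2r^2Dd+r^2D^2$. This is convex in $d\in[0,D]$, with endpoint values $r^2D^2$ and $(1-r^2)D^2$. ∎

We now introduce the weight. Given $a\in\mathbb R^n$, $\delta>0$, and a closed convex set $P$ with nonempty interior, let
$$w(z)=(\delta^2+\|z-a\|^2)^{-n-1},\qquad W(P)=\int_Pw(z)\,dz,\qquad c(P)=\frac1{W(P)}\int_Pz\,w(z)\,dz .$$
Part (a) below is the confinement property. Part (b) is Bobkov's extension [2] of Grünbaum's inequality [6], and we include its short derivation.

**Lemma 2.**

*(a) For every $p\in P$, we have $\|c(P)-p\|^2\le\delta^2+\|a-p\|^2$.*

*(b) A half-space whose boundary contains $c(P)$ carries a fraction of $W(P)$ between $81/256$ and $175/256$.*

*Proof.* Let $Z$ have density $w/W(P)$ on $P$. It has a finite second moment.

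(a) Put $\varphi(z)=(\delta^2+\|z-a\|^2)^{-n}$. For $0<\lambda\le1$, convexity gives $p+\lambda(P-p)\subseteq P$, and hence
$$I(\lambda):=\lambda^n\int_P\varphi(p+\lambda(z-p))\,dz\le I(1).$$
Thus $I'(1)\ge0$. We may differentiate under the integral because the integrand and its $\lambda$-derivative are $O((1+\|z\|)^{-2n})$, uniformly for $\lambda\in[1/2,1]$. Since
$$n\varphi(z)+\langle\nabla\varphi(z),z-p\rangle=n\,w(z)\big(\delta^2+\|a-p\|^2-\|z-p\|^2\big),$$
we obtain $\mathbb E\|Z-p\|^2\le\delta^2+\|a-p\|^2$. Jensen's inequality gives (a).

(b) Borell's theorem [3] concerns a probability density $V^{-(n+m)}$ on a convex subset of $\mathbb R^n$, where $V$ is positive and convex and $m>0$. It states that
$$\Pr(\lambda A+(1-\lambda)A')^{-1/m}\le\lambda\Pr(A)^{-1/m}+(1-\lambda)\Pr(A')^{-1/m}$$
for $\lambda\in[0,1]$ and convex sets $A,A'$ of positive probability. It applies to $Z$ with $m=n+2\ge4$.

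For a unit vector $v$, let $X=\langle v,Z\rangle$ have distribution function $F$. Then $F^{-1/m}$ is convex on $\{F>0\}$, and $F(X)$ is uniform on $[0,1]$. Consequently,
$$F(\mathbb EX)^{-1/m}\le\mathbb E\,F(X)^{-1/m}=\frac m{m-1}.$$
Hence $F(\mathbb EX)\ge(1-1/m)^m\ge(3/4)^4$. Applying this to both $v$ and $-v$ proves (b). ∎

Consider the following procedure, denoted $\mathrm{Cut}(a,\delta,T)$. Start from $P_0=\mathbb R^n$. For $i=0,\dots,T-1$, query $c_i=c(P_i)$, obtain the direction $v_i$, and set
$$P_{i+1}=P_i\cap\{z:\langle v_i,z-c_i\rangle\ge0\}.$$
Return the projection $y^+$ of $a$ onto $\bigcap_{i<T}C(c_i,v_i)$.

The next lemma uses Gaussian measure to bound the size of a polytope with few faces, an idea familiar from [1].

**Lemma 3.** *Suppose that $r\sqrt n\le1$ and $\delta^2+\|a-x^*\|^2\le D^2\le R^2$. Then every query of $\mathrm{Cut}(a,\delta,T)$ lies in $B(x^*,D)$, and*
$$\|y^+-x^*\|\le\frac{8\sqrt2}{r\sqrt n}\,\frac{D^2}{\delta^2}\,e^{-T/(3n)}D .$$

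*Proof.* If $x^*\in P_i$, then Lemma 2(a) gives $c_i\in B(x^*,D)\subseteq S$, so $x^*\in C(c_i,v_i)\cap P_{i+1}$. By Lemma 2(b), $P_{i+1}$ has nonempty interior. Induction proves the first claim.

For the second claim, we bound $W(P_T)$ from both sides. Lemma 2(b) gives
$$W(P_T)\le\Big(\frac{175}{256}\Big)^T\pi^{n/2}\frac{\Gamma(n/2+1)}{\Gamma(n+1)}\delta^{-n-2}\le\Big(\frac{175}{256}\Big)^T\Big(\frac{2\pi}n\Big)^{n/2}\delta^{-n-2},\tag{2}$$
where the last step uses $(\ln\Gamma)'(s+1)\ge\ln s$.

Write $\|y^+-x^*\|=2d$, assume $d>0$, and let $b$ be the midpoint of $y^+$ and $x^*$. Since $\|y^+-a\|\le\|x^*-a\|$, we have $d\le D$ and $\|b-a\|^2\le D^2-\delta^2$. Both $y^+$ and $x^*$ lie in every cone, so
$$\langle v_i,b-c_i\rangle\ge\frac r2\big(\|y^+-c_i\|+\|x^*-c_i\|\big)\ge rd .$$
Put $\sigma=rd/2$. Then $b+\xi\in P_T$ whenever $|\langle v_i,\xi\rangle|\le2\sigma$ for all $i$. Moreover,
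$$\delta^2+\|b+\xi-a\|^2\le2D^2e^{\|\xi\|^2/D^2}\qquad\text{and}\qquad2\sigma^2(n+1)\le D^2 .$$
Therefore $w(b+\xi)\ge(2D^2)^{-n-1}e^{-\|\xi\|^2/(2\sigma^2)}$.

Šidák's inequality [13] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A standard normal variable lies in $[-2,2]$ with probability at least $0.9544$, so
$$W(P_T)\ge(2D^2)^{-n-1}(2\pi\sigma^2)^{n/2}\,0.9544^T.\tag{3}$$
Since $(175/256)/0.9544\le e^{-1/3}$, inequalities (2) and (3) yield
$$(\sigma\sqrt n)^n\le2^{n+1}D^n(D/\delta)^{n+2}e^{-T/3}.$$
Take $n$th roots, and use $n\ge2$, $\delta\le D$, and $2d=4\sigma/r$. ∎

## 3 Query Point Design

In this section, we give one algorithm for small $r$ and one for large $r$. Like Algorithm 1 of [8], they take $r$ and $R$ as input and use only subgradient directions.

The first algorithm takes $n$ geometric steps to move away from the boundary of the current ball, and uses the resulting margin as $\delta$.

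> **Algorithm 1** Weighted Center of Gravity Algorithm
>
> **Input:** $x_0$, $R$, and $0<r\le\min\{\bar\mu,1/\sqrt n\}$.
>
> 1. Set $\Lambda=\ln\frac e{r\sqrt n}$, $L=\lfloor14n\Lambda\rfloor$, $y=x_0$, and $D=R$.
> 2. For $j=0,\dots,n-1$, query $y$, obtain $v$, and set $y\leftarrow y+r(1-r^2)^{j/2}Dv$.
> 3. Set $y\leftarrow\mathrm{Cut}\big(y,\ rD\sqrt{n/2},\ L-n\big)$.
> 4. Set $D\leftarrow e^{-\Lambda}D$ and return to Step 2.

**Theorem 1.** *Under Assumption 1, every iterate of Algorithm 1 satisfies*
$$\|x_t-x^*\|\le\min\Big\{1,\ \frac e{r\sqrt n}\,e^{-t/(14n)}\Big\}R .$$

*Proof.* Put $\kappa=r\sqrt n\le1$, so that $\Lambda\ge1$ and $r\le1/\sqrt2$. Suppose that $\|y-x^*\|\le D\le R$ at the start of Step 2. By Lemma 1, the queries of that step lie in $B(x^*,D)$, and its final point $a$ satisfies
$$\|a-x^*\|^2\le e^{-\kappa^2}D^2\le(1-\kappa^2/2)D^2 .$$
Lemma 3 therefore applies with $\delta^2=\kappa^2D^2/2$ and $T=L-n\ge12n\Lambda+n/2$. The queries of Step 3 lie in $B(x^*,D)$, and its output has error at most
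$$16\sqrt2\,\kappa^{-3}e^{-4\Lambda-1/6}D=16\sqrt2\,e^{-19/6}e^{-\Lambda}D\le e^{-\Lambda}D .$$
Each cycle uses $L$ queries, so induction gives $\|x_t-x^*\|\le e^{-\Lambda\lfloor t/L\rfloor}R$. This is at most $R$, and also at most $e^{\Lambda}e^{-t/(14n)}R$. ∎

**Remark 2.** Theorem 1 does not depend on knowing $R$ exactly. The proof works with any $D_0\ge R$ in its place, provided that (1) holds on $B(x^*,D_0)$.

Suppose instead that only $0<R'\le R$ is known, as in Theorem 2 of [8]. The point $a=x_0+rR'v_0$, where $v_0$ is the direction at $x_0$, satisfies $\|a-x^*\|^2\le R^2-(rR')^2$. By Lemma 3 with $D=R$, the procedure $\mathrm{Cut}(a,rR',T)$ stays in $S$ and has error at most
$$\frac{8\sqrt2}{r^3\sqrt n}(R/R')^2e^{-T/(3n)}R .$$
An underestimate of $R$ thus costs only $6n\ln(R/R')$ additional queries and leaves the rate unchanged.

We turn to $r>1/\sqrt2$, that is, $\theta<\pi/4$. After a translation and a rescaling, $x_0=0$ and $R=1$, so $x^*$ lies on the unit sphere. The next algorithm keeps a spherical cap containing $x^*$, with pole $p$ and angular radius $\psi$. It queries the point on the axis of the cap from which the cap is seen with half-angle $\phi$.

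For $\phi\in(\theta,\pi/2)$ and $\gamma\in[-\theta,\phi]$, define
$$\omega(\gamma)=\min\{\phi,\gamma+2\theta\},\qquad h(\gamma)=\frac12\Big(\tan\theta-\tan\gamma+\frac{\sin(\gamma+\theta)}{\cos\theta\cos\omega(\gamma)}\Big),$$
$$\rho=\cot\phi\,\max_{-\theta\le\gamma\le\phi}h(\gamma).\tag{4}$$
Lemma 5 in Appendix A shows that $\rho<1/(2r)$ when $\phi$ is close enough to $\pi/2$. It also shows that $\rho=\rho_*$ when $r\ge r_0$ and $\phi=\pi/4+\theta$.

> **Algorithm 2** Triangulation Algorithm (normalized to $x_0=0$, $R=1$)
>
> **Input:** $r\in(1/\sqrt2,1)$ with $r\le\bar\mu$.
>
> 1. If $r\ge r_0$, take $\phi=\pi/4+\theta$, query $x_0$, and set $p=v_0$ and $\psi=\theta$.
>
>    Otherwise, take $\phi$ with $\rho<1/(2r)$ and set $\psi=\min\{\phi,(1-\rho)\cot\phi\}$. Repeat the step of Lemma 1, with $1/\sqrt2$ in place of $r$, until its bound on $\|y-x^*\|$ for the current point $y$ is at most $\sin\psi$. Set $p=y/\|y\|$.
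> 2. Query $x=\tau p$, where $\tau=\sin(\phi-\psi)/\sin\phi$. Write the direction as $v=\cos\beta\,p+\sin\beta\,\nu$, with $\beta\in[0,\pi]$ and a unit vector $\nu\perp p$. Set $\gamma=\beta-\theta$.
> 3. Replace $p$ by the point where the ray from $x$ along $p+(\tan\gamma+h(\gamma))\nu$ meets the unit sphere.
> 4. Set $\psi\leftarrow\rho\psi(1+\frac12\psi\tan\phi)$ and return to Step 2.

Once $\phi$ and $\rho$ are fixed, each iteration takes $O(n)$ operations and $O(n)$ memory.

**Theorem 2.** *Under Assumption 1, every iterate of Algorithm 2 lies in $S$, and*
$$\|x_t-x^*\|\le C\rho^tR,\qquad\rho<\frac1{2r},$$
*where $C$ and $\rho$ are independent of $n$ and $f$. If $r\ge r_0$, then*
$$\|x_t-x^*\|\le\frac32\Big(\frac{\sin2\theta}{1+\sin2\theta}\Big)^tR .$$

*Proof.* See Appendix A. ∎

Algorithm 2 relies on the exact value of $R$. The next theorem shows that an upper bound still gives a rate that tends to zero as $r\to1$, whereas $1/(2r)$ never falls below $1/2$.

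> **Algorithm 3** Triangulation Algorithm without the exact value of $R$
>
> **Input:** $x_0$, $D_0\ge R$, and $r\le\bar\mu$ with $\theta\le1/16$. Set $y=x_0$ and $D=D_0$.
>
> 1. Query $y$, obtain $v$, and pick a unit vector $\nu\perp v$.
> 2. Query $y'=y+\frac D2(v+\nu)$ and obtain $v'$.
> 3. Pick $y^+\in B(y,D)\cap C(y,v)\cap C(y',v')$. Set $y\leftarrow y^+$ and $D\leftarrow8\theta D$, and return to Step 1.

**Theorem 3.** *If Assumption 1 holds with $S$ replaced by $B(x^*,D_0)$, then Algorithm 3 achieves*
$$\|x_t-x^*\|\le(8\theta)^{\lfloor t/2\rfloor}D_0 .$$

*Proof.* Suppose that $\|y-x^*\|\le D\le D_0$. Any $z\in B(y,D)\cap C(y,v)$ satisfies
$$z-y'=\big[(s-D/2)v-(D/2)\nu\big]+\eta,\qquad0\le s\le D,\quad\|\eta\|\le D\theta .$$
The bracketed vector has norm in $[D/2,D/\sqrt2]$ and makes an angle of at least $\pi/4$ with the line $\mathbb Rv$. In particular $\|z-y'\|\le D$. Taking $z=x^*$ shows that $x^*\in C(y',v')$, so Step 3 is feasible.

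Adding $\eta$ rotates the bracketed vector by at most $\arcsin2\theta\le3\theta$. The lines $\mathbb Rv$ and $\mathbb Rv'$ therefore make an angle of at least $\pi/4-4\theta\ge\pi/6$. The vector $y^+-x^*$ lies within distance $2D\theta$ of both lines, and it makes an angle of at least $\pi/12$ with one of them. Hence
$$\|y^+-x^*\|\le\frac{2D\theta}{\sin(\pi/12)}\le8\theta D .$$
Induction completes the proof. ∎

## 4 Lower Bounds for Linear Convergence

The methods in this section are deterministic. They may use all past answers and may query and output arbitrary points of $\mathbb R^n$. A method is *subgradient-only* if it observes subgradients, including their norms, but not function values. All algorithms above are of this kind, as are those of [8].

Each hard function below has a unique stationary point $x^*$ and satisfies (1) on all of $\mathbb R^n$ with $\bar\mu=r$.

**Theorem 4.** *Let $1/\sqrt2<r<1$ and $t\ge0$, and consider a subgradient-only method that makes $t$ queries.*

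*(a) If the method is given $r$ and $R$, then on some such function its output has error at least $\frac1{32}\theta(1-2\rho_*)\,\rho_*^t\,R$.*

*(b) If it is given only $r$ and a bound $D_0\ge R$, then on some such function its output has error at least $(\sin\theta/8)^{\lceil t/2\rceil}D_0$.*

*Proof.* See Appendix B. ∎

**Remark 3.** By Theorems 2 and 4(a), the optimal subgradient-only rate equals $\rho_*$ for every $r\ge r_0$ and every $n\ge2$. It is asymptotic to $2\theta$ as $r\to1$. By Theorems 3 and 4(b), the optimal rate has order $\sqrt\theta$ when only an upper bound on $R$ is available. Exact knowledge of $R$ therefore asymptotically doubles the number of correct digits gained per query.

We now allow function values. Consider all functions that satisfy Assumption 1 with $\bar\mu\ge r$ and have no stationary point in $S$ other than $x^*$. Let $N(n,r,\varepsilon)$ be the least number of queries with which a method, given $x_0$, $r$, and $R$, finds a point within $\varepsilon R$ of $x^*$ for every such function.

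**Theorem 5.** *For all $n\ge2$, $0<r<1$, and $0<\varepsilon\le1/2$,*
$$N(n,r,\varepsilon)\asymp\begin{cases}n\ln\dfrac1{r\sqrt n\,\varepsilon},&r\sqrt n\le1,\\[3mm]1+\dfrac{\ln(1/\varepsilon)}{\ln\big(1/(1-r^2)\big)},&r\sqrt n\ge1.\end{cases}$$
*The upper bounds use only subgradient directions at points of $S$. The lower bounds hold even for convex functions.*

*Proof.* Theorem 1 gives the first upper bound. For $r<r_0$, the second follows from Lemma 1 with $\min\{r,1/\sqrt2\}$ in place of $r$. For $r\ge r_0$, it follows from Theorem 2, since $\rho_*\le2\sin\theta\le(1-r^2)^{1/4}$. The lower bounds are proved in Appendix C. ∎

## 5 Conclusion

We have determined, up to absolute constants, the query complexity of minimization under a positive inverse condition number. The geometrically decaying step size has the optimal order when $r\gtrsim1/\sqrt n$ and $r$ is bounded away from $1$. A weighted center of gravity method attains the optimal order for smaller $r$. Triangulation does so near $r=1$, where it also attains the exact subgradient-only rate.

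Our bounds count queries, and we have not addressed the cost of computing the weighted centers in Algorithm 1. We also leave open the exact rate for $1/\sqrt2<r<r_0$, and whether function values can improve the constant $\rho_*$.

## A Proof for Theorem 2

We first solve the problem on a hyperplane and then pass to the sphere.

**Lemma 4.** *Let $p,\nu$ be orthonormal, let $v=\cos\beta\,p+\sin\beta\,\nu$ with $\beta\in[0,\pi]$, and put $\gamma=\beta-\theta$. Suppose that $\zeta\perp p$, $\|\zeta\|\le\tan\phi$, and $\angle(v,p+\zeta)\le\theta$. Then $\gamma\in[-\theta,\phi]$ and*
$$\|\zeta-(\tan\gamma+h(\gamma))\nu\|\le h(\gamma).$$

*Proof.* The triangle inequality for angles gives $\beta\le\phi+\theta$ and $\angle(p,p+\zeta)\le\omega(\gamma)$. Put
$$d=\sqrt{1+\|\zeta\|^2},\qquad s=\langle\nu,\zeta\rangle,\qquad\ell=\frac{\cos\beta+s\sin\beta}r,\qquad d_-=\sec\gamma,\qquad d_+=\sec\omega(\gamma).$$
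Then $d\le\min\{\ell,d_+\}$. Also $d_-\le d_+$, because $|\gamma|\le\omega(\gamma)$.

Since $\ell\ge\sqrt{1+s^2}$, the vector $p+s\nu$ is within angle $\theta$ of $v$. Thus $s\ge\tan\gamma$, and consequently $\ell\ge d_-$. We claim that
$$d^2\le(d_-+d_+)\ell-d_-d_+.\tag{5}$$
If $\ell\le d_+$, the right side is at least $\ell^2$. Otherwise it is at least $d_+^2$. Either case gives (5).

Completing the square shows that (5) describes a ball in the variable $\zeta$, with center $c\nu$, where
$$c=\frac{(d_-+d_+)\sin\beta}{2r}=\tan\gamma+h(\gamma).$$
Equality holds in (5) at $\zeta=\tan\gamma\,\nu$, where $d=\ell=d_-$. The radius is therefore $|h(\gamma)|$. Finally, $c\ge d_-\sin\beta/r=\tan\gamma+\tan\theta$, so $h(\gamma)>0$. ∎

**Lemma 5.** *The number $\rho$ in (4) satisfies $\rho<1/(2r)$ for all $\phi$ sufficiently close to $\pi/2$. If $r\ge r_0$ and $\phi=\pi/4+\theta$, then $\rho=\rho_*<1/(2r)$.*

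*Proof.* Put $\eta=\cot\phi$. Since $\omega(\gamma)\le\phi$,
$$\eta h(\gamma)\le\frac\eta2(\tan\theta-\tan\gamma)+\frac{\sqrt{1+\eta^2}}{2r}\sin(\gamma+\theta).$$
For $\gamma\ge\pi/4$, the right side is at most
$$\frac{\sqrt{1+\eta^2}}{2r}-\frac\eta2(1-\tan\theta).$$
For $\gamma\le\pi/4$, it is at most
$$\eta\tan\theta+\frac{\sqrt{1+\eta^2}}{2r}\sin(\pi/4+\theta).$$
As $\theta<\pi/4$, both bounds are below $1/(2r)$ for small $\eta>0$.

Now let $\phi=\pi/4+\theta$ and $\gamma_0=\pi/4-\theta$. On $[-\theta,\gamma_0]$ we have $\omega(\gamma)=\gamma+2\theta$, so
$$h(\gamma)=\frac{\tan(\gamma+2\theta)-\tan\gamma}2=\frac{\sin2\theta}{\cos2\theta+\cos(2\gamma+2\theta)}.$$
This increases to $h(\gamma_0)=\tan2\theta$. On $[\gamma_0,\phi]$, the derivative
$$h'(\gamma)=\frac12\Big(\frac{\cos(\gamma+\theta)}{\cos\theta\cos\phi}-\sec^2\gamma\Big)$$
is decreasing. Its value at $\gamma_0$ is
$$\frac1{1+\cos2\theta-\sin2\theta}-\frac1{1+\sin2\theta}.$$
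This is nonpositive exactly when $\tan2\theta\le1/2$, which is equivalent to $r\ge r_0$. In that case $\rho=\cot(\pi/4+\theta)\tan2\theta=\rho_*$, and $\rho_*<1/2<1/(2r)$. ∎

**One iteration.** Suppose that $\angle(p,x^*)\le\psi\le\phi$, so that $\tau\in[0,1)$. Consider a ray from $x=\tau p$ at angle $\vartheta$ to $p$. It meets the unit sphere at distance $\lambda$ from $x$ and at polar angle $\alpha$, where the law of sines gives
$$\alpha=\vartheta-\arcsin(\tau\sin\vartheta),\qquad\sin\alpha=\lambda\sin\vartheta,\qquad\frac{d\alpha}{d\vartheta}=\frac\lambda{\sqrt{1-\tau^2\sin^2\vartheta}} .$$
Thus $\alpha$ increases with $\vartheta$, and it equals $\psi$ at $\vartheta=\phi$. The distance $\lambda=(1+\tau^2-2\tau\cos\alpha)^{1/2}$ is nondecreasing in $\alpha$. It follows that
$$\angle(p,x^*-x)\le\phi,\qquad\|x-x^*\|\le\frac{\sin\psi}{\sin\phi}\le1.\tag{6}$$
In particular, $x\in S$.

For $\zeta\perp p$, let $\Pi(\zeta)$ be the point where the ray from $x$ along $p+\zeta$ meets the sphere. Here $\|\zeta\|=\tan\vartheta$. The differential of $\Pi$ keeps radial and tangential directions orthogonal. It stretches them, respectively, by
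$$\cos^2\vartheta\,\frac{d\alpha}{d\vartheta}\le\lambda\cos\vartheta\qquad\text{and}\qquad\frac{\sin\alpha}{\tan\vartheta}=\lambda\cos\vartheta .$$
Since $\tau+\lambda\cos\vartheta=\langle\Pi(\zeta),p\rangle\le1$, the map $\Pi$ is $(1-\tau)$-Lipschitz for the angular distance on the sphere.

By (6), $x^*=\Pi(\zeta)$ for some $\zeta$ satisfying the hypotheses of Lemma 4. The new pole $p^+$ is the image under $\Pi$ of the center given by that lemma. Hence
$$\angle(p^+,x^*)\le(1-\tau)\rho\tan\phi=\rho\big(\sin\psi+(1-\cos\psi)\tan\phi\big)\le\rho\psi\Big(1+\frac12\psi\tan\phi\Big).$$
Thus Steps 2–4 preserve the property $\angle(p,x^*)\le\psi$.

**The case $r<r_0$.** Step 1 stays in $S$ by Lemma 1, and its length does not depend on $n$ or $f$. It establishes $\angle(p,x^*)\le\psi$, because $\|y-x^*\|\le\sin\psi<1$.

While $\psi\le(1-\rho)\cot\phi$, each update multiplies $\psi$ by at most $\rho(3-\rho)/2<1$. The radii therefore remain at most $\phi$ and are summable. Hence the product of the factors $1+\frac12\psi\tan\phi$ is bounded. Together with (6), this gives $\|x_t-x^*\|\le C\rho^t$.

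**The case $r\ge r_0$.** Let $\psi_t$ be the radius used to choose $x_t$, for $t\ge1$. The first query gives $\angle(v_0,x^*)\le\theta=\psi_1$. Here $\theta\le0.232$, $\rho_*\le0.31$, and $\tan\phi\le1.62$. Induction gives $\psi_{t+1}\le0.37\psi_t$, and so
$$\psi_t\le\theta\rho_*^{t-1}\exp\Big(\frac{0.81\cdot0.232}{0.63}\Big)\le1.35\,\theta\rho_*^{t-1}.$$
Using $\rho_*=\sin2\theta/(2\sin^2\phi)$, the bound $2\theta/\sin2\theta\le1.04$, and (6), we conclude that
$$\|x_t-x^*\|\le\frac{\psi_t}{\sin\phi}\le1.35\cdot1.04\,\rho_*^t\le\frac32\rho_*^t .$$
The bound for $t=0$ is immediate. ∎

## B Proof for Theorem 4

We realize the answers of an adversary by local perturbations, adapting the interpolation idea of [7].

**Lemma 6.** *Let $x_0,\dots,x_{t-1},z$ be distinct points, and let $v_i$ be unit vectors with $\angle(v_i,z-x_i)<\theta$. There is a locally Lipschitz function $f$, smooth away from $z$, whose unique minimizer and unique stationary point is $z$. It satisfies $\nabla f(x_i)=-v_i$, and it satisfies (1) everywhere with $\bar\mu=r$.*

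*Proof.* Put $u_i=(x_i-z)/\|x_i-z\|$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$, vanishes on $[0,\infty)$, and satisfies $|\chi_0'|\le1$. For small $\eta>0$, let $\chi(s)=\chi_0(\eta\ln(s/\eta))$ and $\chi(0)=1$, so that $|s\chi'(s)|\le\eta$. Define
$$f(x)=\|x-z\|-\sum_i\chi(\|x-x_i\|)\,\langle v_i+u_i,\,x-x_i\rangle .$$
Then $\nabla f(x_i)=-v_i$. Outside the disjoint balls $B(x_i,\eta)$, the function equals $\|x-z\|$. Inside the $i$th ball,
$$\nabla f(x)=(1-\chi)u_i-\chi v_i+O(\eta),\qquad\frac{x-z}{\|x-z\|}=u_i+O(\eta).$$
The segment $[u_i,-v_i]$ is a compact subset of the open convex cone $\{g:\langle g,u_i\rangle>r\|g\|\}$. For small $\eta$, inequality (1) therefore holds strictly at every $x\ne z$. In particular, $f$ is strictly increasing along each ray from $z$. ∎

It now suffices to keep a set of candidates $z$ that differ from the queries and satisfy $\angle(v_i,z-x_i)<\theta$ for all $i$. If a query is repeated, we repeat the earlier answer and pass to any subset of the prescribed size.

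**Part (a).** Normalize $x_0=0$ and $R=1$. Write $\varrho(\alpha)=\sin2\alpha/(1+\sin2\alpha)$, which is increasing and concave on $[0,\pi/4]$. Put $K=2/(1-2\rho_*)$.

The candidates are the points $z(s)=(\cos s,\sin s,0,\dots,0)$, with $s$ in an interval of half-length $\psi$. Initially $\psi=\psi_0=\theta/(2K)$. Let $\tilde z(s)$ be the linearization of $z(s)$ at the midpoint of the current interval. It traces a segment of length $2\psi$, and $\|z(s)-\tilde z(s)\|\le\psi^2/2$.

Consider a query $x$, and put $\alpha=\theta-K\psi$. Let $H$ be the distance from $x$ to the line of the segment. One endpoint of the segment is at distance $b\ge\psi$ from the projection of $x$ onto that line. Keep the subinterval $J$ of length $2\varrho(\alpha)\psi$ at this endpoint.

Suppose that $H>0$, and let $\tan\vartheta=b/H$. The portion of the line that starts at this endpoint, runs toward the projection, and subtends the angle $2\alpha$ at $x$ has length
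$$H\big(\tan\vartheta-\tan(\vartheta-2\alpha)\big)=\frac{2b\sin2\alpha}{\sin2\alpha+\sin(2\vartheta-2\alpha)}\ge2\varrho(\alpha)\psi .$$
Seen from $x$, the segment $\tilde z(J)$ therefore lies within angle $\alpha$ of some unit vector $v$. The same holds if $H=0$, since $\tilde z(J)$ then lies on a ray from $x$.

Every point of $\tilde z(J)$ is at distance at least $(1-2\rho_*)\psi=2\psi/K$ from $x$. Replacing $\tilde z$ by $z$ thus changes directions by at most $\arcsin(K\psi/4)<K\psi$. Hence $v$ is an admissible answer for all of $z(J)$.

By concavity of $\varrho$, the half-lengths satisfy
$$\rho_*(1-K\psi_j/\theta)\,\psi_j\le\psi_{j+1}\le\psi_j/2 .$$
Consequently,
$$\psi_t\ge\psi_0\rho_*^t\prod_{j\ge1}(1-2^{-j})\ge\frac{\theta\rho_*^t}{8K}.$$
Any output is at distance at least $\sin\psi_t\ge\psi_t/2$ from an endpoint of the final arc. Apply Lemma 6 to that endpoint.

**Part (b).** Suppose that the candidates contain a ball $B(b,\ell)$, starting with $B(x_0,D_0)$. At a query $x$, answer with the direction $v$ from $x$ to $b$, or with any direction if $x=b$. Put
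$$I=\{b+sv:\ell/4\le s\le3\ell/4\},\qquad\ell'=\ell\sin\theta/8 .$$
The closed $\ell'$-neighborhood of $I$ lies in $B(b,\ell)$. Seen from $x$, it lies within angle $\arcsin(\sin\theta/2)<\theta$ of $v$.

At the next query $x'$, choose an endpoint $b'$ of $I$ with $\|b'-x'\|\ge\ell/4$, and answer with the direction toward $b'$. The same estimate shows that all of $B(b',\ell')$ remains admissible.

After $t$ queries, a ball of radius $(\sin\theta/8)^{\lceil t/2\rceil}D_0$ remains. One of its points is at least this far from the output, and Lemma 6 applies. ∎

## C Proof for Theorem 5

Normalize $x_0=0$ and $R=1$. Say that a compact set $K$ is *screened* from a point $x$ if some point $c$ satisfies
$$\max_{z\in K}\|z-c\|<\sin\theta\,\|x-c\| .$$

**Lemma 7.** *Suppose that an adversary keeps nonempty compact sets $K_0\supseteq K_1\supseteq\cdots$ on the unit sphere, with $K_{k+1}$ screened from the query $x_k$. It can then supply values and subgradients online so that every $z\in K_t$ is the unique minimizer of a convex function consistent with the first $t$ answers. This function satisfies (1) everywhere with $\bar\mu=r$.*

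*Proof.* Choose $c_k$ and $0<\ell_k<\|x_k-c_k\|$ with $K_{k+1}\subseteq B(c_k,\ell_k\sin\theta)$. Define
$$f_k(x)=a_k(\|x-c_k\|-\ell_k),\qquad F_k=\max_{j\le k}f_j,$$
where $a_k>0$. Then $F_k(x_k)>0$. We may therefore choose each $a_k$ so small that $f_k(x_j)<F_j(x_j)$ for all $j<k$. Answer the query $x_k$ using $F_k$.

Given $z\in K_t$, let $f(x)=\max\{F_{t-1}(x),\,a\|x-z\|\}$, omitting the first term if $t=0$. For small $a>0$, this function agrees with $F_j$ near $x_j$ for every $j<t$. Since $f_k(z)<0$ for all $k<t$, it vanishes at $z$, and it is positive elsewhere.

If $f_k$ is active at $x\ne z$, then $\|x-c_k\|>\ell_k$. Hence
$$\angle(\nabla f_k(x),x-z)\le\arcsin\frac{\|z-c_k\|}{\|x-c_k\|}\le\theta .$$
The subdifferential of $f$ is the convex hull of the active gradients, so (1) follows from convexity of the cone. ∎

**An arc of candidates.** Start with a half circle. If the current arc has half-length $\psi$, then one endpoint $c$ is at distance at least $\sin\psi>\psi/2$ from the query. The subarc of length $\psi\sin\theta/4$ at $c$ is screened.

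After $t$ queries, the half-length is $\frac\pi2(\sin\theta/8)^t$, so the worst-case error is at least $(\sin\theta/8)^t$. Thus
$$N\ge\max\Big\{1,\ \frac{\ln(1/\varepsilon)}{\ln(8/\sin\theta)}\Big\}.\tag{7}$$
This proves the theorem for $r>1/25$. Indeed, in that range $\ln(8/\sin\theta)\asymp\ln(1/(1-r^2))$, which settles the second case. In the first case, $n<625$, $r\sqrt n>1/25$, and $r\le1/\sqrt2$, so both the claimed bound and (7) have order $\ln(1/\varepsilon)$.

**A box of candidates.** For $r\le1/25$, we adapt the coordinate bisection argument of [10]. Put
$$m=\min\{n-1,\lfloor(25r)^{-2}\rfloor\}\asymp\min\{n,r^{-2}\}.$$
For $\xi\in[-\frac1{2\sqrt m},\frac1{2\sqrt m}]^m$, let
$$z_\pm(\xi)=\big(\xi,\ \pm\sqrt{1-\|\xi\|^2},\ 0,\dots,0\big).$$
The candidates are the image of a box under $z_+$, or under both $z_+$ and $z_-$.

A round begins with a cube of side $\ell$ and consists of $m$ queries. At its $i$th query $x$, we replace the $i$th side by the end quarter lying on the opposite side of its midpoint from the $i$th coordinate of $x$, breaking ties arbitrarily.

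Let $\Delta$ bound the diameter of the candidate set during the round. We claim that the retained set is screened from $x$ whenever
$$\ell>12r\Delta.\tag{8}$$
If some candidate $c$ satisfies $\|x-c\|\ge2\Delta$, it serves as the screening center, because $\sin\theta>1/2$. Otherwise, every retained $z$ satisfies $\|z-x\|\le3\Delta$ and $\langle v,z-x\rangle\ge\ell/4$, where $v$ is a signed coordinate vector. Take $c=x+\lambda v$ with $\lambda=\ell/(4r^2)$. By (8),
$$\|z-c\|^2\le9\Delta^2-2r^2\lambda^2+\lambda^2<(1-r^2)\lambda^2,$$
which proves the claim.

First use only $z_+$. This map is $2$-Lipschitz, so we may take $\Delta=2\ell\sqrt m$, and (8) always holds. After $k$ rounds, two candidates are at distance at least $4^{-k}$. Hence $N>mk$ whenever $4^{-k}/2>\varepsilon$.

Next use both signs, with $\Delta=2$. Round $k=0,1,\dots$ has $\ell=4^{-k}/\sqrt m$, so (8) holds for $\lceil\log_4\frac1{24r\sqrt m}\rceil\ge1$ rounds. After these rounds, two candidates are still at distance at least $\sqrt3>2\varepsilon$.

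Combining the two constructions gives
$$N\ge m\max\Big\{1,\ \log_4\frac1{24r\sqrt m},\ \log_4\frac1{2\varepsilon}-1\Big\}\gtrsim m\ln\frac1{r\sqrt m\,\varepsilon}.$$
If $r\sqrt n\le1$, then $m\asymp n$ and $m\le n$, which gives the first lower bound. If $r\sqrt n\ge1$, then $m\asymp r^{-2}$ and $r\sqrt m\le1$, which gives the second. ∎
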